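# How Large Should a Block Be? Sharp Thresholds for Bayesian Nonparametric Global-local Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global-local clustering divides the basis coefficients of $n$ functions into blocks and gives each block its own Dirichlet process (DP) prior. We determine when the resulting posterior recovers the true partition of a block of arbitrary dimension $d$. We assume independent Gaussian noise of known variance, bounded coefficients, a fixed number of clusters of comparable size, and a fixed regular product base measure such as the Laplace or the Gaussian. Three explicit inequalities are then sufficient for exact recovery, and each is necessary up to a factor $1\pm\varepsilon$. The first is the information-theoretic bound $8\log n$ on the squared separation. The second prevents the collapse of clusters in high dimension. The third removes the spurious clusters responsible for the Miller–Harrison inconsistency. For $K\ge2$ equal clusters, the posterior therefore attains the information-theoretic bound whenever $d$ lies between an explicit multiple of $\log n$ and $4n/K$. Beyond the upper limit it does not, and below the lower limit it fails even on pure noise. For a block with one true cluster and $d\asymp\log n$, we also describe the transition to inconsistency. The number of spurious clusters passes through a staircase of Poisson laws, and then grows like $\log n$ with a constant given by the Ingster–Donoho–Jin detection boundary.

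## 1 Introduction

Bayesian methods for clustering functions lie between two extremes. Global methods attach one label to each function (Ray and Mallick, 2006). Local methods attach a label to each basis coefficient (Dunson, 2009; Suarez and Ghosal, 2016). Yao and Kundu (2024) proposed a compromise, in which the wavelet coefficients of each resolution form a block and the blocks receive independent DP priors. Their simulations favor this construction over both extremes. Related ideas appear in the product mixtures of Kundu and Lukemire (2022) and the vertical shards of Nguyen, Ni and Müller (2026).

The case for an intermediate block size has so far been empirical and computational. The theory of Yao and Kundu concerns density estimation on a fixed grid, and does not address partitions. Suarez and Ghosal (2016) recover partitions when the noise vanishes. For a fixed noise level, two negative results are well known. In fixed dimension, a DP mixture with fixed concentration is inconsistent for the number of clusters (Miller and Harrison, 2013, 2014). For a fixed sample size and growing dimension, its posterior can degenerate to a trivial partition (Chandra, Canale and Dunson, 2023). A wavelet expansion has blocks of dimension $1,2,4,\ldots$, so it meets both failures at once. These results do not say whether any block size avoids them.

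We answer this question with sharp constants, for independent noise of known variance and under the regularity assumptions of Section 2.2. The ordinary DP mixture recovers the partition exactly on a window of dimensions running from order $\log n$ to order $n$. It needs no hyperprior, no tuning to $n$ and no knowledge of the number of clusters. Inside the window, the separation it requires is asymptotically the same as for an oracle that knows the cluster means. To our knowledge, this is the first characterization of partition recovery by a DP mixture when $n$ and $d$ grow together.

Section 2 gives the model, the results and a comparison with earlier work. Section 3 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2 Methodology

### 2.1 Blocks of Basis Coefficients

Each of $n$ functions is observed at $L$ points with independent Gaussian errors of known variance, scaled to one. An orthonormal wavelet transform leaves this error structure unchanged. The $L$ coefficients are divided into blocks. One block gives global clustering, $L$ blocks give local clustering, and one block per resolution gives the choice of Yao and Kundu.

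With independent priors on the blocks, the posterior factorizes. We therefore study one block, of dimension $d=d_n\ge1$, with data
$$X_i=\mu_{z_i}+e_i,\qquad e_i\overset{iid}{\sim}N(0,I_d),\qquad i=1,\ldots,n .$$
The labels $z_i\in\{1,\ldots,K\}$ are deterministic. They define clusters $C_k$ of sizes $n_k$ and a true partition $\pi_0$. Write $|\cdot|$ for the Euclidean norm and $\Delta_{kl}=|\mu_k-\mu_l|$. Labels and means may change with $n$.

### 2.2 Product of Dirichlet Process Prior

The working model for the block is
$$X_i\mid\beta_i\sim N(\beta_i,I_d),\qquad \beta_i\mid P\sim P,\qquad P\sim\mathrm{DP}(\alpha,G),\qquad G=g^{\otimes d},$$
with $\alpha>0$ and $g$ fixed. Ties among the $\beta_i$ define a partition $\pi$, whose posterior is
$$\Pi(\pi\mid X)\propto p(\pi)\prod_{S\in\pi}m(X_S),\qquad m(X_S)=\int\prod_{i\in S}\phi(X_i-\theta)\,G(d\theta).$$
Here $\phi$ is the standard normal density and $p(\pi)=\{\Gamma(\alpha)/\Gamma(\alpha+n)\}\prod_{S\in\pi}\alpha(|S|-1)!$. We assume the following throughout.

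**(M)** $K\ge1$ is fixed, the $\mu_k$ are distinct, $n_k\ge c_0n$ and $\|\mu_k\|_\infty\le B$, for constants $c_0,B>0$.

**(G)** The density $g$ is positive and bounded, with mean zero, variance $\tau^2$ and finite moments of all orders. It satisfies $|\log g(x)-\log g(x')|\le C_g(1+|x|+|x'|)|x-x'|$.

Assumption (G) covers Gaussian base measures and the Laplace base measure of Yao and Kundu.

Let $\iota(s)$ be the mutual information between $\theta\sim g$ and $\sqrt s\,\theta+N(0,1)$. Define
$$D_s=\frac{\tau^2}{2}-\frac{\iota(s)}{s},\qquad I_s=dD_s+\frac12\min_k|\mu_k|^2,\qquad s=1,2,\ldots$$
Then $sI_s$ is the smallest Kullback–Leibler divergence from a fresh prior cluster of size $s$ to $s$ draws from a true cluster. We have $\iota(s)\le\frac12\log(1+s\tau^2)$, with equality for Gaussian $g$. Moreover $\iota$ is strictly concave (Guo, Shamai and Verdú, 2005; Guo et al., 2011). Hence $0<D_1<D_2<\cdots\uparrow D_\infty=\tau^2/2$, and we define $I_\infty$ accordingly.

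### 2.3 Theoretical Results

**Theorem 2.1.** Assume (M) and (G), and fix $\varepsilon\in(0,1)$. Consider the conditions

- **(1A)** $\Delta_{kl}^2\ge(1+\varepsilon)\,8\log n$ for all $k\ne l$;
- **(1B)** $\Delta_{kl}^2\ge(1+\varepsilon)\,(n_k^{-1}+n_l^{-1})\,d\log n$ for all $k\ne l$;
- **(1C)** $I_1\ge(1+\varepsilon)\log n$.

(a) If all three hold, then $E\,\Pi(\pi\ne\pi_0\mid X)\le n^{-c}$ for $n\ge n_0$. The constants $c>0$ and $n_0$ depend only on $(K,c_0,B,g,\alpha,\varepsilon)$.

(b) Say that a condition is *reversed* if, for all large $n$, its inequality holds with $\le$ and $1-\varepsilon$ in place of $\ge$ and $1+\varepsilon$. For (1A) and (1B), one pair suffices. If (1A) or (1B) is reversed, then $\Pi(\pi_0\mid X)\to0$ in probability. If (1C) is reversed, then $\Pi(\pi_0\mid X)\le e^{-\alpha}+o_P(1)$.

Each condition excludes one error. Condition (1A) excludes moving a unit to the wrong cluster, and no method can do without it. Condition (1B) excludes merging two clusters, and (1C) excludes creating a singleton. The content of part (a) is that no combination of splits, merges and reallocations gives a further obstruction, in any dimension.

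The next result describes the failure of (1C) for a homogeneous block, such as a resolution at which all the functions agree. Let $H_s=\sum_{j\le s}1/j$ and
$$\gamma(r)=\begin{cases}1/2-r,&0<r\le1/4,\\ (1-\sqrt r)^2,&1/4<r<1.\end{cases}$$

**Theorem 2.2.** Assume (M) and (G) with $K=1$. Suppose that $d/\log n$ has a finite positive limit and that $|\mu_1|^2/\log n$ converges. Put $r_s=\lim I_s/\log n$ for $1\le s\le\infty$, and let $N=|\pi|-1$ be the number of spurious clusters.

(a) If $r_s<1<r_{s+1}$ for an integer $s\ge1$, the posterior law of $N$ converges in probability to $\mathrm{Poisson}(\alpha H_s)$. In particular, $\Pi(\pi_0\mid X)\to e^{-\alpha H_s}$ in probability.

(b) If $r=r_\infty<1$, then $\Pi(\pi_0\mid X)=n^{-\alpha\gamma(r)+o_P(1)}$. For every $\eta>0$, the posterior probability that $|N/\log n-\alpha\gamma(r)|>\eta$ tends to zero in probability.

The function $1-\gamma$ is the detection boundary for sparse normal mixtures (Ingster, 1997; Donoho and Jin, 2004). The proof explains its appearance: the posterior keeps the small clusters of the prior whose presence the data could not detect.

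As an example, take standard normal data and a standard normal base measure, as in Miller and Harrison (2013), but in dimension $d\sim\lambda\log n$.

- For $\lambda>2/(1-\log2)\approx6.52$, the posterior is consistent.
- Between $\lambda\approx4.44$ and this value, $N$ is asymptotically $\mathrm{Poisson}(\alpha)$.
- Further Poisson steps accumulate at $\lambda=2$.
- For $0<\lambda<2$, $N$ grows like $\alpha\gamma(\lambda/2)\log n$.

We now return to the full function. No relation is assumed among the true partitions of different blocks.

**Corollary 2.3 (block sizes).** Assume (G), and suppose that every block satisfies (M) with common constants and a bounded number of clusters.

(a) Let there be $n^{o(1)}$ blocks, each with $d\ge(1+\varepsilon)D_1^{-1}\log n$. Suppose that every block with more than one cluster satisfies (1A) and $d\le4\min_kn_k$. Then the posterior probability that all the block partitions are correct tends to one in probability.

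(b) Both limits are sharp. A block of pure noise with $d\le(1-\varepsilon)D_1^{-1}\log n$ has $\Pi(\pi_0\mid X)\le e^{-\alpha}+o_P(1)$. For $K\ge2$ equal clusters and $d\ge(1+\varepsilon)4n/K$, we have $\Pi(\pi_0\mid X)\to0$ whenever some $\Delta_{kl}^2\le(1+\varepsilon/2)8\log n$.

(c) A block of bounded dimension has $\Pi(\pi_0\mid X)\to0$, whatever the truth.

For resolution-specific blocks, the lower limit is met by pooling the coarsest resolutions. Homogeneous blocks have no upper limit.

The corollary separates the three strategies. Take two equal groups of functions that differ only at one resolution of dimension about $\sqrt n$, with $\Delta_{12}^2=9\log n$. Let $L\ge3n$ and $\log L\le n^{o(1)}$. Global clustering fails, because (1B) is reversed. Local clustering fails at each coefficient. Global-local clustering with pooled coarse resolutions recovers every partition.

### 2.4 Comparison to Related Results

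**High dimension.** Chandra, Canale and Dunson (2023) fix $n$ and prove degeneracy for Gaussian mixtures with unknown covariance. For known covariance, (1B) locates the onset of collapse exactly. Yao, Xie and Xu (2022) study Bayesian mixtures with sparse means. Iwashige et al. (2025) study the over-clustering caused by a misspecified error covariance. Our failures occur with a correctly specified kernel.

**Fixed dimension.** Ascolani et al. (2023) and Ohn and Lin (2023) counter the Miller–Harrison phenomenon by making $\alpha$ random or dependent on $n$. Ascolani (2026) shows that, for fixed and sufficiently large $\alpha$, the number of clusters has order $\log n$. Theorem 2.1 shows that dimension alone can restore consistency. Theorem 2.2 concerns $d\asymp\log n$ and does not include fixed $d$.

**Optimal recovery.** Ndaoud (2022) and Chen and Yang (2021) found the minimax threshold for exact recovery with known $K$; see also arXiv:2612.33677. For equal clusters it is $4\log n\,\{1+\sqrt{1+Kd/(n\log n)}\}$, which is $(8+o(1))\log n$ when $d=o(n\log n)$. The DP posterior attains it inside the window without knowing $K$, and stops doing so at $d=4n/K$.

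**Techniques.** Comparing each partition with the true one follows Miller and Harrison (2013) and Ascolani et al. (2023). We combine this with the classical use of tests and a change of measure (Schwartz, 1965). The main additional step is to condition on the sample means of the true clusters. This cancels a factor $n^{Kd/2}$ that would otherwise overwhelm the estimates. The quantity $\chi$ below is a standard distance between partitions (Meilă, 2012), and our lower bound uses the truncated second moment method of sparse detection.

## 3 Discussion

Within the model studied here, the global-local compromise has an exact justification. A block must be large enough for a draw from the base measure to be visibly different from the data. It must also be small enough that the prior cost of a new atom does not outweigh a true difference between clusters. Splitting helps with the second requirement when the signal is concentrated in some of the blocks. If the signal is spread evenly, halving a block halves both sides of (1B).

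The results have limits. They do not cover the unknown variances and low-rank error covariances that Yao and Kundu also model, since these couple the blocks. They exclude unbounded coefficients, small true clusters, a growing number of clusters per block, and equality in the thresholds. They concern the exact posterior and make no claim about the mixing of a sampler.

---

# Supplementary Material

## A1 Proof of Theorems

### A1.1 Notation and a Change of Measure

Positive constants $c,C$ depend only on $(K,c_0,B,g,\alpha,\varepsilon)$ and other parameters declared fixed, and $n$ is large. For $S\in\pi$, write $s=|S|$ and $n_{kS}=|S\cap C_k|$. Put $q=|\pi|$. We call $z_i$ the *color* of $i$.

Let $\phi_v$ be the $N(0,vI)$ density. We write $G$ also for its density, and set $G_s=G*\phi_{1/s}$. Completing the square gives
$$m(X_S)=(2\pi)^{-d(s-1)/2}s^{-d/2}\exp\Big(-\tfrac12\sum_{i\in S}|X_i-\bar X_S|^2\Big)G_s(\bar X_S).\tag{1}$$
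Assumption (G), with the Jensen and Cauchy–Schwarz inequalities, gives
$$e^{-C(d+|x|^2)}\le G_s(x)\le e^{Cd},\qquad\Big|\log\frac{G(x)}{G(x')}\Big|\le C(\sqrt d+|x|+|x'|)|x-x'|.\tag{2}$$
The formula for $p$ gives
$$p(\pi_0)\ge n^{-C}\,\frac{\prod_kn_k!}{n!}\ge n^{-C}K^{-n}.\tag{3}$$

For a standard Gaussian vector $V\in\mathbb R^d$, we use $\Pr(|V|>\sqrt d+t)\le e^{-t^2/2}$ and $\Pr(|V+h|\le t)\le e^{-(|h|-t)_+^2/2}$. For independent $Y_i\ge0$, we use the inequality of Maurer (2003),
$$\Pr\Big(\sum Y_i\le\sum EY_i-t\Big)\le\exp\Big(-\frac{t^2}{2\sum EY_i^2}\Big).\tag{4}$$

The object to be estimated is
$$Z=\frac1{\Pi(\pi_0\mid X)}=\sum_\pi\frac{p(\pi)}{p(\pi_0)}\,\frac{\prod_{S\in\pi}m(X_S)}{\prod_km(X_{C_k})}.$$

For the upper bounds, assume (1A), (1B) and $d\ge c\log n$. The last condition follows from (1C), because $I_1\le Cd$. When $K\ge2$, put $\Delta=\min_{k\ne l}\Delta_{kl}$, so that $n\Delta^2\ge c(n+d)\log n$.

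**Truncation.** Let $x_k=\bar X_{C_k}$. With probability at least $1-2/n$,
$$\max_i|X_i|\le C\sqrt d,\qquad n_k|x_k-\mu_k|^2\le Cd\quad\text{for all }k.\tag{5}$$
On this event, (2) bounds the posterior density of the atom $\theta_S$ given $\pi$ by $e^{Cd}\phi_{1/s}(\theta_S-\bar X_S)$. For a large constant $R$, the atom therefore lies outside $\mathbb B=\{|\theta|\le R\sqrt d\}$ with probability at most $n^{-2}$. Restricting all atoms to $\mathbb B$ in the numerators of $Z-1$ thus costs at most a factor $1+2/n$. A *configuration* is a pair $(\pi,(\theta_S)_{S\in\pi})$ with all atoms in $\mathbb B$.

**Conditioning on the means.** Take independent $\xi_k\sim N(0,I/n_k)$, and set $V_i=X_i-x_{z_i}+\xi_{z_i}$. The $V_i$ are iid standard Gaussian and independent of $x=(x_k)$. For a configuration, let $\theta(i)$ be the atom of the cluster containing $i$, and put
$$y_k=\frac1{n_k}\sum_{i\in C_k}\theta(i),\qquad h_i=\theta(i)-y_{z_i},\qquad\omega(y)=\prod_k\frac{\phi_{1/n_k}(x_k-y_k)}{G_{n_k}(x_k)}.$$
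The $h_i$ sum to zero on each $C_k$. Hence (1) yields
$$\frac{\prod_i\phi(X_i-\theta(i))}{\prod_km(X_{C_k})}=\omega(y)\exp\sum_i\Big(\langle h_i,V_i\rangle-\tfrac12|h_i|^2\Big).$$
The exponential is the likelihood ratio for shifting $V$ by $h$. Given a set $\mathcal A$ of values of $V$, define a measure on configurations by
$$\nu(\pi,d\theta)=\frac{p(\pi)}{p(\pi_0)}\,\omega(y)\,\Pr(V+h\in\mathcal A)\prod_{S\in\pi}G(d\theta_S).$$
Let $\mathcal G$ be the event that (5) holds and $V\in\mathcal A$. Then
$$E\{(Z-1)1_{\mathcal G}\}\le(1+2/n)\sup_x\nu(\pi\ne\pi_0),\tag{6}$$
where the supremum is over $x$ satisfying the second part of (5). Fix such an $x$. By (2), $\omega(y)\le e^{Cd}\prod_k\phi_{1/n_k}(x_k-y_k)\le e^{Cd}n^{Kd/2}$.

**Anchors.** We have $y=\mathbf N\theta$, where $\mathbf N=(n_{kS}/n_k)$ is a $K\times q$ matrix. Suppose that $\mathbf N$ has a $K'\times K'$ minor of absolute value $J>0$, and call its columns *anchors*. For fixed $\eta\in(0,1]$ and any values of the other atoms,
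$$\int\omega(y)\exp\Big(\frac{1-\eta}2\sum_kn_k|x_k-y_k|^2\Big)\prod_{\rm anchors}G(d\theta_S)\le e^{Cd}J^{-d}n^{(K-K')d/2}.\tag{7}$$
To see this, bound the densities $G$ by $e^{Cd}$ and change variables from the anchor atoms to the $K'$ corresponding $y_k$. Integrate those Gaussian factors, and bound each remaining one by $n^{d/2}$.

**Tests.** Let $s_*\ge0$ be a fixed integer with $I_{s_*+1}\ge(1+\varepsilon)\log n$; in Theorem 2.1, $s_*=0$. Fix $\eta>0$ so small that $(1-\eta)^3(1-\eta^2)(1+\varepsilon)\ge1+\varepsilon/2$. Let $s_0\ge s_*$ be the constant chosen in Lemma A2.2. Let $Q$ be the orthogonal projection onto the span of the $\mu_l-\mu_k$, and put $f_{kl}=(\mu_l-\mu_k)/\Delta_{kl}$. We take $\mathcal A$ to be the set on which the following hold.

- **(T1)** $\sum_i|QV_i|^2\le2Kn$.
- **(T2)** $\langle V_i,f_{z_il}\rangle\le t_1:=\sqrt{(2+\varepsilon)\log n}$ for all $i$ and all $l\ne z_i$.
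- **(T3)** $|\bar V_S|\le\rho_s:=\sqrt{d/s}+\{2\log(n/s)+4+2s^{-1}\log n\}^{1/2}$ for every nonempty set $S$.
- **(T4)** $\log\big\{m\big((\mu_{z_i}+V_i)_{i\in S}\big)\big/\prod_{i\in S}\phi(V_i)\big\}\le(1-\eta)sI_s$ whenever $s_*<s\le s_0$.

These fail with probabilities at most $e^{-cn}$, $Kn^{-\varepsilon/2}$, $n^{-1}$ and $Cn^{-\varepsilon/2}$, respectively. For (T3), use $\binom ns\le(en/s)^s$. For (T4), use Markov's inequality, since the ratio has mean one. Thus $\Pr(\mathcal G^c)\le n^{-c}$.

**Cluster costs.** Put $\delta_n=(\log n)^{-1/4}$. Call $y$ *admissible* if $|y_k-\mu_k|\le\delta_n\sqrt d$ for all $k$. For a color sequence $\kappa\in\{1,\ldots,K\}^s$, define two functions of an atom $\theta$.

- $a_\kappa(\theta)$ is the supremum, over admissible $y$, of the probability that $(V_i+\theta-y_{\kappa_i})_{i\le s}$ satisfies the constraints in (T3) and (T4) that involve only these $s$ points.
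- $b_\kappa(\theta)=\prod_{i\le s}\Pr(\theta+V_i\in O_{\kappa_i})$, where $O_k$ is the open Voronoi cell of $\mu_k$.

The cells are disjoint, so $\sum_\kappa b_\kappa(\theta)\le1$. Set
$$u_\kappa=\int\min(a_\kappa,b_\kappa)\,dG,\qquad U_s=\sum_\kappa u_\kappa\le1 .$$
These quantities do not depend on the order of $\kappa$. We write $a_S,b_S,u_S$ for their values at the colors of $S$.

### A1.2 Proof of Theorem 2.1(a)

By (6) and $\Pi(\pi\ne\pi_0\mid X)\le\min(1,Z-1)$, it suffices to show that $\nu(\pi\ne\pi_0)\le n^{-c}$.

**Step 1: inadmissible means.** If $y$ is inadmissible, then $\omega(y)\le e^{Cd}n^{Kd/2}e^{-cn\delta_n^2d}$. Since $n\delta_n^2d\gg n+d\log n$, (3) shows that these configurations have total mass at most $e^{-n}$. From now on, $y$ is admissible.

**Step 2: merged clusters.** Suppose $K\ge2$, and define
$$\mathcal L=\sum_i|Q(\theta(i)-\mu_{z_i})|^2,\qquad\chi=\sum_{S}\sum_k\frac{n_{kS}(s-n_{kS})}{s\,n_k}.$$
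Minimizing over the atoms gives $\mathcal L\ge W:=\sum_Ss^{-1}\sum_{k<l}n_{kS}n_{lS}\Delta_{kl}^2$. Using (1B) for the first inequality below, and $n_k\ge c_0n$ for the second,
$$W\ge(1+\varepsilon)\chi\,d\log n,\qquad W\ge cn\Delta^2\chi.\tag{8}$$
We show that configurations with $\mathcal L\ge\delta_n^2n\Delta^2$ are negligible.

Test (T1) bounds $\Pr(V+h\in\mathcal A)$ by $\exp\{Cn-\frac{1-\eta}2\sum_i|Qh_i|^2\}$. Tests (T3) and (T4) bound it by $\prod_Sa_S(\theta_S)$. Take the geometric mean of these bounds, with weights $1-\eta$ and $\eta$. Since $\mathcal L=\sum_i|Qh_i|^2+\sum_kn_k|Q(y_k-\mu_k)|^2$, (5) implies
$$\sum_i|Qh_i|^2+\sum_kn_k|x_k-y_k|^2\ge(1-\eta)\mathcal L-Cd.$$
On the configurations in question, $\mathcal L\ge\mathcal L_\pi:=\max(W,\delta_n^2n\Delta^2)$. Therefore
$$\Pr(V+h\in\mathcal A)\le\exp\Big\{C(n+d)-\frac{(1-\eta)^3}2\mathcal L_\pi+\frac{1-\eta}2\sum_kn_k|x_k-y_k|^2\Big\}\prod_Sa_S(\theta_S)^\eta .$$

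Lemma A2.3 supplies anchors with $J\ge cq^{-K}$ and $K-K'\le\chi/(1-\eta^2)$. Integrate their atoms by (7). By Lemma A2.2 and Jensen's inequality, each other atom contributes at most $e^{-\eta c_1d}$. Next,
$$q^{Kd}e^{-\eta c_1d(q-K)}\le e^{Cd},\qquad(K-K')\,d\log n\le\frac{\mathcal L_\pi}{(1+\varepsilon)(1-\eta^2)},$$
the second by (8). By the choice of $\eta$, the contribution of $\pi$ is at most $\{p(\pi)/p(\pi_0)\}e^{C(n+d)-c\mathcal L_\pi}$. Since $\mathcal L_\pi\ge c(n+d)\sqrt{\log n}$, (3) bounds the total by $e^{-n}$.

Call a configuration *regular* if $y$ is admissible and, when $K\ge2$, $\mathcal L<\delta_n^2n\Delta^2$. A regular configuration has $\chi\le C\delta_n^2$, and $|Q(y_k-\mu_k)|\le C\delta_n\Delta$ when $K\ge2$. By (1A), $t_1\le(1-c)\Delta/2$. So if $V_i+h_i$ satisfies (T2), then $\theta(i)+V_i\in O_{z_i}$. For regular configurations, it follows that
$$\Pr(V+h\in\mathcal A)\le\prod_{S\in\pi}\min\{a_S(\theta_S),b_S(\theta_S)\}.\tag{9}$$

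**Step 3: split clusters.** Fix $\delta\in(0,c_0/4]$, to be chosen in Step 4. Call $\pi$ *close* if it has distinct clusters $A_1,\ldots,A_K$ with $\sum_k|C_k\setminus A_k|\le\delta n$. Consider a regular configuration whose partition is not close. Since $\chi=o(1)$, Lemma A2.3 gives $K$ anchors with $J\ge cq^{-K}$.

The other clusters contain more than $\delta n/2$ points. Indeed, at most $n\chi=o(n)$ points differ from the majority color of their cluster. If the other clusters held at most $\delta n/2$ points, every color would be the majority in some anchor, and $\pi$ would be close.

Hence either some other cluster has size at least $n/\log^3n$, or $q-K\ge(\delta/2)\log^3n$. In both cases, Lemma A2.2 gives, for every fixed $M$,
$$\prod_{\rm others}U_s\le\exp\{-c_1d(q-K)/2-Md\}.$$

For an anchor, $b_S(\theta)\le B_S:=\prod_kn_{kS}!/s!$ for every $\theta$, because a multinomial probability is at most one. Apply (9), and then (7) with $\eta=1$. The regular configurations of $\pi$ have mass at most
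$$\frac{p(\pi)}{p(\pi_0)}\,e^{(C-M)d}F(\pi,z),\qquad F(\pi,z)=\sum_{\text{choices of $K$ anchors}}\ \prod_{\rm anchors}B_S\prod_{\rm others}\frac{u_S}{U_s}.$$
Here $C$ does not depend on $M$.

The definition of $F$ makes sense for any coloring $z'$, and $\sum_{z'}F(\pi,z')\le n^K(n+1)^{K^2}$. Moreover, $F$ is invariant when the same permutation is applied to $\pi$ and $z'$. As $p$ is exchangeable, $\sum_\pi p(\pi)F(\pi,z')$ takes the same value at all $n!/\prod n_k!$ rearrangements of $z$. With (3), this gives
$$\sum_\pi\frac{p(\pi)}{p(\pi_0)}F(\pi,z)\le n^C .$$
The total mass in this step is at most $n^Ce^{(C-M)d}$, which is below $1/n$ for large $M$.

**Step 4: close partitions.** Call the clusters other than $A_1,\ldots,A_K$ *extra*. Suppose they hold $v$ points, of which $v_k$ have color $k$. Suppose that $w$ further points are *misplaced*, meaning that they lie in $C_k\cap A_l$ with $k\ne l$. Put $t=v+w\le\delta n$. The constants $C$ in this step do not depend on $\delta$.

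Use $A_1,\ldots,A_K$ as anchors. Their submatrix of $\mathbf N$ is within $Ct/n$ of the identity, and Gershgorin's theorem gives $J\ge e^{-Ct/n}$. All atoms lie in $\mathbb B$, so $|\theta_{A_k}-y_k|\le C\sqrt d\,t/n$. By (2), $G(\theta_{A_k})\le e^{Ctd/n}G(y_k)$.

In a regular configuration, $|Q(\theta_{A_l}-\mu_l)|\le C\delta_n\Delta$. A misplaced point $i\in C_k\cap A_l$ therefore has $\langle h_i,f_{kl}\rangle\ge\Delta-C\delta_n\Delta$. It passes (T2) with probability at most $p_*=\exp\{-(1+c)\Delta^2/8\}$. Since $d/n\le\Delta^2/\log n$, (1A) gives
$$n\,e^{Cd/n}p_*\le n^{-\varepsilon}.$$
When $K=1$ there are no misplaced points, and we set $p_*=0$.

Change variables from the anchor atoms to $y$, and use the exact identity $\int\omega(y)\prod_kG(dy_k)=1$. The regular configurations of $\pi$ have mass at most
$$\frac{p(\pi)}{p(\pi_0)}\,e^{Ctd/n}\,p_*^{\,w}\prod_{\rm extra}u_S .$$
Each misplaced point removes a factor at least $c_0n/2$ from one gamma function in $p(\pi)$, and adds a factor at most $n$ to another. Hence
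$$\frac{p(\pi)}{p(\pi_0)}\le C^w\prod_k\frac{\Gamma(n_k-v_k)}{\Gamma(n_k)}\prod_{\rm extra}\alpha(s-1)!.$$

It remains to count. The misplaced points and their destinations can be chosen in at most $(nK)^w/w!$ ways. A collection of $j$ extra clusters can be written as a list of ordered tuples in $j!\prod s!$ ways. Given the color sequences of the tuples, there are $\prod_kn_k!/(n_k-v_k)!$ ways to fill them. Finally,
$$\frac{n_k!}{(n_k-v_k)!}\cdot\frac{\Gamma(n_k-v_k)}{\Gamma(n_k)}=\frac{n_k}{n_k-v_k}\le e^{Cv_k/n}.$$
Summing over the color sequences, the sizes, $j$ and $w$, we obtain
$$\nu(\text{regular, close},\ \pi\ne\pi_0)\le\exp\Big\{Cn^{-\varepsilon}+\alpha\sum_{s\le\delta n}\frac{e^{Csd/n}U_s}{s}\Big\}-1.\tag{10}$$
Choose $\delta$ with $C\delta\le c_1/2$. By Lemma A2.2, the terms with $s>s_*$ sum to at most $e^{-c_1d/2}H_n\le n^{-c}$. Since $s_*=0$, the proof is complete. ∎

### A1.3 Proof of Theorem 2.1(b)

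**Reversal of (1A).** Suppose that the means are known and that $z$ is uniform among labelings with the given sizes. Draw $\pi$ from $\Pi(\cdot\mid X)$ and label its clusters at random. This estimates $z$ correctly with probability at least $E\,\Pi(\pi_0\mid X)/K!$, a number that by symmetry is the same for every $z$.

The optimal estimator maximizes the likelihood. The number of points of $C_k$ that are strictly closer to $\mu_l$ than to $\mu_k$ is binomial, with mean $n_k\Phi(-\Delta_{kl}/2)\to\infty$. The same holds with $k$ and $l$ exchanged. Swapping the labels of two such points strictly increases the likelihood. So the optimal success probability tends to zero, and so does $E\,\Pi(\pi_0\mid X)$.

**Reversal of (1B).** Let $\pi'$ merge $C_k$ and $C_l$, and put $n_*=(n_k^{-1}+n_l^{-1})^{-1}$. By Markov's inequality, with probability tending to one, the sample means have norm $O(\sqrt d)$ and
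$$\sqrt{n_*}\,|x_k-x_l|\le\sqrt{n_*}\,\Delta_{kl}+\sqrt d\,(\log n)^{1/4}.$$
Since $p(\pi')/p(\pi_0)\ge1/\alpha$, (1) and (2) give
$$\log\frac{\Pi(\pi'\mid X)}{\Pi(\pi_0\mid X)}\ge\frac d2\log n_*-\frac{n_*}2|x_k-x_l|^2-Cd\ge\Big(\frac\varepsilon2-o(1)\Big)d\log n\to\infty .$$

**Reversal of (1C).** Here $d\le D_1^{-1}\log n$. Choose $k$ minimizing $|\mu_k|$, and keep in $Z$ only the partitions obtained from $\pi_0$ by subdividing $C_k$. Their sum is the value of $Z$ for the one-cluster sample $X_{C_k}$. Lemma A2.4(i) with $s_n=1$ gives $Z\ge e^\alpha-o_P(1)$. ∎

### A1.4 Proof of Theorem 2.2

Write $Z(\alpha)$ to display the concentration parameter, and $\mu=\mu_1$. We show that, for every fixed $\alpha>0$,
$$Z(\alpha)\to e^{\alpha H_s}\ \text{ in case (a)},\qquad\frac{\log Z(\alpha)}{\log n}\to\alpha\gamma(r)\ \text{ in case (b)},\tag{11}$$
in probability. This suffices, because $E(t^N\mid X)=Z(t\alpha)/Z(\alpha)$. In case (a), this converges to the Poisson generating function. In case (b), it equals $n^{\alpha\gamma(t-1)+o_P(1)}$, and Markov's inequality with $t$ on either side of one gives the concentration of $N$.

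Lemma A2.4 gives the lower bounds in (11). For the upper bounds, take $s_*=s$ in case (a), and omit (T4) in case (b). Step 1, inequality (9), the derivation of (10) and Lemma A2.2(ii) are unchanged. Step 2 is not needed.

**Replacement for Step 3.** Under $p$, the number $q$ is a sum of independent Bernoulli variables with mean $O(\log n)$. Hence $p(q>\log^2n)\le\exp(-c\log^2n\,\log\log n)$. Since $\omega(y)/p(\pi_0)\le\exp(C\log^2n)$, these partitions have mass $o(1)$.

If $q\le\log^2n$, the clusters smaller than $n/\log^3n$ hold $o(n)$ points in total. A partition that is not close then has $q'\ge2$ clusters of size at least $n/\log^3n$. The largest has size at least $n/(2q')$; take it as the anchor. By (7), (9) and Lemma A2.2(ii), the admissible configurations of $\pi$ have mass at most
$$\frac{p(\pi)}{p(\pi_0)}\,e^{Cd}(2q')^de^{-Md(q'-1)}.$$
For large $M$, these sum to $o(1)$.

**Case (a).** The exponent in (10) is at most $\alpha H_s+o(1)$. Thus $E(Z1_{\mathcal G})\le e^{\alpha H_s}+o(1)$. Together with $Z\ge e^{\alpha H_s}-o_P(1)$, this gives (11).

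**Case (b).** Write $\gamma=\gamma(r)$ and $\bar r=\min(4r,1)$, so that
$$\gamma=\frac{1-\bar r}2+(\sqrt{\bar r}-\sqrt r)^2 .$$
Fix a small $\eta>0$. Let $\psi(x)=(x-\sqrt{2\bar r\log n})_+$ and $\Psi(a)=E\psi(a+\zeta)$, where $\zeta\sim N(0,1)$. Add to $\mathcal A$ the test

- **(T5)** $\sum_i\psi(\langle V_i,f\rangle)\le n\Psi(0)+n^{(1-\bar r)/2+\eta/4}$ for all unit vectors $f$.

We have $E\psi(\zeta)^j\le j!\,n^{-\bar r}$ for $j\ge1$. For a single $f$, Bernstein's inequality shows that (T5) holds with half the stated margin, except with probability $\exp(-cn^{\eta/4})$. An $n^{-2}$-net of the sphere has $\exp\{O(\log^2n)\}$ points, and its discretization error is $o(1)$ on (T3). So $\Pr(V\in\mathcal A)\to1$.

Let $\mathcal T=\{\theta:|\theta-\mu|^2\ge2(1-\eta_1)r\log n\}$, with $\eta_1$ small relative to $\eta$. By (4), $G(\mathcal T^c)\le e^{-c_1d}$ for some $c_1>0$. Consider a configuration with admissible $y$ and a cluster $S$ such that $s\ge n^{\gamma+\eta}$ and $\theta_S\in\mathcal T$. Let $f$ be the direction of $\theta_S-y_1$, and put $a_i=\langle h_i,f\rangle$. Then $\sum_ia_i=0$ and $|a_i|\le C\sqrt d$. For $i\in S$, we have $a_i\ge\sqrt{2(1-2\eta_1)r\log n}$.

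By convexity, $\tilde\Psi(a)=\Psi(a)-\Psi(0)-a\Psi'(0)$ is nonnegative, and it increases on $a\ge0$. Gaussian tail estimates give $\tilde\Psi(\sqrt{2r'\log n})=n^{-(\sqrt{\bar r}-\sqrt{r'})^2+o(1)}$ for $0<r'<\bar r$. Therefore
$$\mathcal E:=\sum_i\Psi(a_i)-n\Psi(0)=\sum_i\tilde\Psi(a_i)\ge n^{(1-\bar r)/2+\eta/2}.$$
The mean excess of $\zeta$ over any level above $-|a|$ is at most $1+|a|$. Hence $E\psi(a+\zeta)^2\le2(1+|a|)\Psi(a)$. By (4), $V+h$ passes (T5) with probability at most
$$\exp\Big\{-\frac{c\,\mathcal E^2}{\sqrt d\,(n^{1-\bar r}+\mathcal E)}\Big\}\le\exp(-n^{\eta/3}).$$
Since $\omega(y)/p(\pi_0)\le\exp(C\log^2n)$, these configurations have mass $o(1)$.

In all remaining configurations, every cluster of size at least $n^{\gamma+\eta}$ has its atom in $\mathcal T^c$. For those sizes we may replace $U_s$ in (10) by $G(\mathcal T^c)$, and for smaller sizes by one. With $\delta$ small, the exponent in (10) is then at most $\alpha(\gamma+\eta)\log n+O(1)$. Markov's inequality completes (11), since $\eta$ is arbitrary. ∎

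### A1.5 Proof of Corollary 2.3

In (a), the lower limit on $d$ gives (1C). The upper limit gives $(n_k^{-1}+n_l^{-1})d\le8$, so (1A) implies (1B). Now sum the bound $n^{-c}$ over the blocks.

In (b), the two hypotheses reverse (1C) and (1B), respectively.

In (c), if $K\ge2$ then the separations are bounded, so (1A) is reversed. If $K=1$, Lemma A2.4(i) applies for every fixed $s$, and $H_s\to\infty$. ∎

## A2 Additional Lemmas

**Lemma A2.1.** Fix $s$ and a color sequence $\kappa$. Let $Y=(Y_1,\ldots,Y_s)$ have density $m$, and put $\ell=\log\{m(Y)/\prod_i\phi(Y_i-\mu_{\kappa_i})\}$. Then
$$E\ell=sdD_s+\tfrac12\sum_i|\mu_{\kappa_i}|^2,\qquad\operatorname{Var}\ell\le Cd,$$
and $\Pr(\ell\le E\ell-\eta d)\le e^{-cd}$ for each fixed $\eta>0$.

*Proof.* Write $Y_i=\theta+V_i$ with $\theta\sim G$. The mean of $\ell$ equals $\frac12\sum_iE|\theta-\mu_{\kappa_i}|^2$ minus the mutual information $d\,\iota(s)$ between $\theta$ and $Y$. This is the stated formula.

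The variable $\ell$ is a sum of $d$ independent terms, one per coordinate. Each term $\ell_1$ has $Ee^{-\ell_1}=1$. It is also bounded above by half the sum of squares of that coordinate of the $Y_i-\mu_{\kappa_i}$. Thus $E\{\ell_1^2\max(1,e^{-\ell_1/2})\}\le C$, which gives the variance bound. Taylor's formula then yields $Ee^{-t(\ell_1-E\ell_1)}\le e^{Ct^2}$ for $0\le t\le1/2$, and Chernoff's bound finishes the proof. ∎

**Lemma A2.2.** Suppose $d\ge c\log n$.

(i) If $I_{s_*+1}\ge(1+\varepsilon)\log n$, there are constants $s_0$ and $c_1>0$ such that $U_s\le e^{-c_1d}$ and $\max_\kappa\int a_\kappa\,dG\le e^{-c_1d}$ for all $s>s_*$.

(ii) For every fixed $M$ and large $n$, $U_s\le e^{-Md}$ for all $s\ge n/\log^3n$. This part uses neither (T4) nor the hypothesis of (i).

*Proof.* (i) Let $\mathcal T$ be the set of $\theta$ with $|\theta-\mu_k|^2\ge2(1-\eta)I_\infty$ for all $k$. By (4), $G(\mathcal T^c)\le Ke^{-cd}$. We have $I_\infty\asymp d$ and $(1-\eta)I_\infty\ge(1+\varepsilon/2)\log n$. So, for $\theta\in\mathcal T$ and admissible $y$,
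$$|\theta-y_k|\ge\sqrt{2\log n}+c\sqrt d .$$
Some color occurs $s'\ge s/K$ times in $\kappa$, and $\rho_{s'}\le\sqrt{2\log n}+2+C\sqrt{d/s'}$. For $s$ above a large constant $s_0$, applying (T3) to those $s'$ points gives $a_\kappa(\theta)\le e^{-csd}$ on $\mathcal T$. This bound absorbs the $K^s$ color sequences. On $\mathcal T^c$, use $a_\kappa\le1$ for one claim and $\sum_\kappa b_\kappa\le1$ for the other.

Now let $s_*<s\le s_0$. Let $a^0_\kappa(\theta)$ be the probability that the $s$ points jointly pass (T4) when $y=\mu$. Since $I_s\ge D_1d$, Lemma A2.1 gives $\int a^0_\kappa\,dG\le e^{-cd}$. An admissible $y$ shifts the Gaussian vector by a squared length of at most $s\delta_n^2d$. By the Cauchy–Schwarz inequality,
$$a_\kappa\le(a^0_\kappa)^{1/2}e^{s\delta_n^2d/2}.$$
Integrate, and sum over the boundedly many $\kappa$.

(ii) Here $\rho_{s'}\le\delta_n\sqrt d$. If $\theta$ is farther than $3\delta_n\sqrt d$ from every $\mu_k$, then (T3) gives $\sum_\kappa a_\kappa(\theta)\le K^s\exp\{-s\delta_n^2d/(2K)\}$. The remaining $\theta$ have $G$-measure at most $K(C\delta_n)^d$, because $g$ is bounded. On that set, use $\sum_\kappa b_\kappa\le1$. Both contributions are eventually below $e^{-Md}/2$. ∎

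**Lemma A2.3.** Fix $\eta\in(0,1)$. For every partition there is $K'\le K$, with $K-K'\le\chi/(1-\eta^2)$, such that $\mathbf N$ has a $K'\times K'$ minor of absolute value at least $cq^{-K}$. The empty minor equals one.

*Proof.* Let $\mathbf M=(n_{kS}/\sqrt{n_ks})$. Its entries are the inner products between two orthonormal families of normalized indicator vectors. The eigenvalues $\sigma_1^2,\ldots,\sigma_K^2$ of $\mathbf M\mathbf M^{\mathsf T}$ therefore lie in $[0,1]$. Also $\chi=K-\|\mathbf M\|_F^2=\sum_k(1-\sigma_k^2)$. Let $K'$ be the number of $\sigma_k\ge\eta$. The first claim follows.

By the Cauchy–Binet formula, the squared $K'\times K'$ minors of $\mathbf M$ sum to at least $\eta^{2K}$. So one minor has absolute value $J_0$ with $J_0^2\ge cq^{-K}$. Column $S$ of $\mathbf M$ has squared norm at most $s/(c_0n)$. Hadamard's inequality gives $J_0\le C\prod\sqrt{s/n}$, with the product over the columns of this minor. The corresponding minor of $\mathbf N$ has absolute value at least $J_0\prod\sqrt{s/n}\ge cJ_0^2$. ∎

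**Lemma A2.4.** Let $K=1$ and $d\le C\log n$. Suppose that either

(i) $s_n=s$ is fixed and $I_s\le(1-\varepsilon)\log n$, or

(ii) the assumptions of Theorem 2.2(b) hold and $s_n=\lfloor n^{\gamma-\eta}\rfloor$, for a fixed $\eta\in(0,\gamma)$.

Then $Z\ge\{1-o_P(1)\}\exp(\alpha H_{s_n})$.

*Proof.* Write $\mu=\mu_1$ and $\Lambda(X_S)=m(X_S)/\prod_{i\in S}\phi(X_i-\mu)$. Put $t_n=s_n\log n$, which is at most $n^{1/2-c}$. By (1),
$$\Lambda(X_A)=(2\pi/|A|)^{d/2}\exp\Big\{\frac{|\sum_{i\in A}e_i|^2}{2|A|}\Big\}G_{|A|}(\bar X_A).$$
With probability tending to one, $\max_i|e_i|\le C\sqrt{\log n}$ and $|\sum_ie_i|\le C\sqrt{n\log n}$. Also, by (G), smoothing $g$ by $N(0,1/a)$ changes $\log g$ by $O(a^{-1/2})$ on bounded sets. It follows that $\Lambda(X_A)/\Lambda(X)\to1$, uniformly over $|A|\ge n-t_n$.

Keep in $Z$ the partitions with one large cluster and $j_s$ extra clusters of each size $s\le s_n$, where $t=\sum_ssj_s\le t_n$. For a given profile $j=(j_s)$, their prior ratios $p(\pi)/p(\pi_0)$ are equal and sum to
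$$\frac n{n-t}\prod_s\frac{(\alpha/s)^{j_s}}{j_s!}.$$
Let $\bar\Lambda_j$ be the average of $\prod_{\rm extra}\Lambda(X_S)$ over these partitions. Then, with probability tending to one,
$$Z\ge\{1-o(1)\}\,e^{\alpha H_{s_n}}\,E_j\big(\bar\Lambda_j1\{t\le t_n\}\big),$$
where the $j_s$ are independent $\mathrm{Poisson}(\alpha/s)$ variables. Note that $\Pr_j(t>t_n)\le\alpha/\log n$.

The variable $\bar\Lambda_j$ is the likelihood ratio of a sample built by inserting independent clusters with density $m$, at random positions, among $N(\mu,I)$ points. Let $\varrho_n$ be the largest $L^1$ distance between $n'$ pure $N(\mu,I)$ points and $n'$ points containing one such cluster, over $n/2\le n'\le n$ and $s\le s_n$. Insertion is a Markov kernel, so it contracts $L^1$ distances. Inserting the clusters one at a time gives $E|\bar\Lambda_j-1|\le\varrho_n\sum_sj_s$. It therefore suffices to prove that $\varrho_nH_{s_n}\to0$.

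Truncate the density of the inserted cluster to a symmetric subdensity $\tilde m$ of mass $1-\varsigma$. Let $\tilde m_k$ be its $k$-point marginal. Two independent uniform $s$-subsets of the $n'$ positions share exactly $k$ points with probability at most $(2s^2/n)^k$. The truncated likelihood ratio thus has mean $1-\varsigma$ and variance at most
$$\sum_{k\ge1}\Big(\frac{2s^2}n\Big)^k\int\frac{\tilde m_k^2}{\prod_{i\le k}\phi(x_i-\mu)}.$$
If each integral is at most $(Cn^{1-c}/s^2)^k$, the $L^1$ distance is at most $2\varsigma+O(n^{-c/2})$.

*Case (i).* Truncate to the set where $\Lambda(x_T)\le n^{(1-\varepsilon/2)|T|}$ for every nonempty subset $T$ of the cluster. The $k$th integral is at most $n^{(1-\varepsilon/2)k}$. Lemma A2.1, the monotonicity of $I_s$ and Chebyshev's inequality give $\varsigma=O(1/\log n)$. Since $H_{s_n}$ is bounded, this suffices.

*Case (ii).* By convexity of the $L^1$ distance, we may condition on the atom $\theta$ of the inserted cluster. Put $a=|\theta-\mu|$ and $f=(\theta-\mu)/a$. For any fixed $\eta_1>0$, a fourth moment bound shows that $a^2$ is within a factor $1\pm\eta_1$ of $2r\log n$, except with probability $O(d^{-2})$.

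Truncate each point to $\langle x_i-\theta,f\rangle\le b:=\sqrt{(2\gamma-\eta)\log n}$. Then $\varsigma\le n^{-\eta/2}$. The $k$th integral is at most the $k$th power of
$$e^{a^2}\Phi(b-a)\le\exp\{a^2-(a-b)_+^2/2\}.$$
Both branches of $\gamma$ satisfy $2r-(\sqrt r-\sqrt\gamma)_+^2=1-2\gamma$. For small $\eta_1$, the last display is therefore at most $n^{1-2\gamma+\eta}\le n^{1-\eta}/s_n^2$. Hence $\varrho_n=O(\log^{-2}n)$, while $H_{s_n}=O(\log n)$. ∎
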